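# LIMITS OF COVARIANCE CONDITIONS FOR THE ESTIMATION OF THE JOINT DISTRIBUTION OF ASSOCIATED SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the covariances of associated $[0,1]$-valued variables control their whole joint law, in the transport distance per coordinate. We construct a finite-valued, strictly stationary associated sequence $X^\circ$, with covariances $O(e^{-k^\beta})$ for every $\beta<1$, and a constant $\varepsilon>0$ with the following property. For every $m$, some associated sequence, not strictly stationary, has exactly the $m$-dimensional distributions of $X^\circ$, yet its long initial segments are at distance at least $\varepsilon$ from those of $X^\circ$ and of every finitely dependent sequence. We also prove that, under any polynomial covariance bound and without stationarity, the law of an associated $n$-vector has no uniformly consistent estimator based on $n^{1/25}$ independent copies. Both phenomena disappear if the covariances are $O(\exp(-ak/\log^b k))$ with $a>0$ and $b<1$. A histogram estimator then converges at a rate that does not depend on $n$.

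**Keywords:** association, approximate independence, histogram estimator, minimax risk, Ornstein distance.

**AMS Subject Classification (2020):** 60E15, 62G05, 62C20, 60G10.

## 1. Introduction, assumptions and definitions

Random variables $X_i$, $i\ge1$, are associated, in the sense of Esary, Proschan and Walkup [6], when
$$\mathrm{Cov}\big(f(X_1,\dots,X_n),g(X_1,\dots,X_n)\big)\ge0$$
for all $n$ and all bounded, coordinatewise nondecreasing $f$ and $g$. Uncorrelated associated variables are independent. The asymptotic theory of association rests on a quantitative form of this fact, due to Newman [17, 18]: small covariances make distant blocks approximately independent. Covariance conditions thus yield central limit theorems, also without stationarity (Cox and Grimmett [3]), and the convergence of the empirical process (Louhichi [11], Demichev [4]).

Henriques and Oliveira [7] applied this principle to the estimation of the distribution of $(X_1,X_{k+1})$ and of the covariance of the limit empirical process. They treated geometrically and polynomially decreasing covariances, and in their results the two cases differ only in the rate. We ask whether the principle extends from pairs to the whole joint distribution. For this problem the two cases have opposite answers.

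For laws $\mu,\nu$ on $[0,1]^n$ define
$$\bar d(\mu,\nu)=\inf\,\mathrm E\Big(\frac1n\sum_{i=1}^n|X_i-X_i'|\Big),$$
the infimum being over all couplings $X\sim\mu$, $X'\sim\nu$. For binary variables this is Ornstein's distance, the loss used by Ornstein and Weiss [19] for the estimation of a whole process. We write $\mathcal L(X)$ for the law of $X$ and $X_B=(X_i)_{i\in B}$. Given a class $\mathcal C_n$ of laws on $[0,1]^n$, put
$$R(n,T)=\inf_{\widehat\mu}\sup_{\mu\in\mathcal C_n}\mathrm E\,\bar d(\widehat\mu,\mu),$$
where $\widehat\mu$ is computed from $T$ independent vectors with law $\mu$.

Our classes are defined by the following assumptions, in which $k=|i-j|\ge1$. Stationarity is not among them.

**(A)** The variables $X_i$ are associated and take values in $[0,1]$.

**(G)** $\mathrm{Cov}(X_i,X_j)\le a_0\exp\big(-ak/\log^b(k+2)\big)$, with fixed $a_0,a>0$ and $0\le b<1$.

**(P)** $\mathrm{Cov}(X_i,X_j)\le a_0k^{-a}$, with fixed $a_0,a>0$.

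Geometric decrease is the case $b=0$ of (G).

Our main results are negative. Theorem 3.2 shows that an associated sequence with covariances $O(e^{-k^\beta})$, for all $\beta<1$, may stay at a fixed distance from all finitely dependent sequences. It may do so while sharing its distributions of any prescribed dimension with a stationary function of independent variables. Theorem 4.2 shows that under (A) and (P), however large $a$ is, $R(n,\lfloor n^{1/25}\rfloor)$ does not tend to zero.

As a complement, Theorem 5.3 excludes both phenomena under (G). Hence, among the bounds $Ce^{-k^\beta}$, uniform approximation by independent blocks holds for all $C$ exactly when $\beta\ge1$. The counterexamples of Theorem 3.2 are stationary up to any prescribed order, but they are not strictly stationary. Whether a strictly stationary one exists is left open.

The closest earlier results that we know are positive ones. Martin [13] proved that a finite-valued stationary sequence with a superexponential strong mixing rate is Bernoulli. Dolgopyat, Kanigowski and Rodriguez Hertz [5] reached that conclusion for exponentially mixing diffeomorphisms preserving a smooth measure. Without association, linear codes give $m$-wise independent variables that are far from independent [12]. Such variables cannot be associated, and the difficulty is to make them so while adding almost no covariance at long range.

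We do this with product codes on a torus, perturbed by Gaussian noise. The codes of the lower levels remove all low frequencies from the effect of the next level, and the noise damps the remaining ones. What is left is dominated by very rare events that set a whole interval to $0$ or to $1$. The Fourier argument borrows from Khot and Naor [9], who used quotients by codes with large dual distance, and from the Gaussian smoothing of lattices of Micciancio and Regev [16].

Section 2 contains a criterion for association and two estimates for these codes. Section 3 gives the counterexample, Section 4 the lower bound for estimation, and Section 5 the convergence rates under (G).

## 2. Auxiliary results

Let $\mathbb T=\mathbb R/\mathbb Z$ and $[N]=\{1,\dots,N\}$. Fix an integer $N_0$ and call the elements of $\mathbb L=\mathbb T^{N_0}$ *labels*. The *sign vector* of a label $\theta$ has entries $\mathrm{sgn}\sin2\pi\theta_v$, $v\in[N_0]$, with $\mathrm{sgn}\,0=1$. Put $Q=2^{N_0}+1$ and $\mathbb A=\{0,1/Q,\dots,1\}$. Identify the sign vectors, in any way, with the points of $\mathbb A\setminus\{0,1\}$, and let $\varphi(\theta)$ be the point corresponding to $\theta$.

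Consider a finite list $B_1,B_2,\dots$ of intervals of $[n]$, repetitions being allowed. Attach to $B_l$ two random elements:

- a *mask* $K_l\in\{-1,0,1\}$, with $\mathrm P(K_l=1)=\mathrm P(K_l=-1)=p_l$;
- a vector $Z_l\in\mathbb L^n$ that vanishes outside $B_l$ and may be identically zero.

All these elements are independent. The label of the site $i$ is $\Theta_i=\sum_lZ_l(i)$. If some $l$ satisfies $i\in B_l$ and $K_l\ne0$, take the first such $l$ and put $X_i=(1+K_l)/2$. Otherwise call $i$ *unmasked* and put $X_i=\varphi(\Theta_i)$. Define
$$\eta_l=\sup_h\mathrm{Var}\Big(\mathrm E\Big[h\Big(\sum_{l'\ge l}Z_{l'}|_{B_l}\Big)\,\Big|\,Z_l\Big]\Big),$$
the supremum being over measurable $h:\mathbb L^{B_l}\to[0,1]$. Always $\eta_l\le1/4$, and $\eta_l=0$ if $Z_l\equiv0$.

**Lemma 2.1.** *Suppose that, whenever $l<l'$ and neither $Z_l$ nor $Z_{l'}$ is identically zero, $B_{l'}$ is contained in $B_l$ or disjoint from it. If*
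$$(1-2p_l)^2\eta_l\le p_l^2\quad\text{for all }l,\tag{1}$$
*then $X_1,\dots,X_n$ are associated. If moreover $Z_l\equiv0$ whenever $|B_l|>1$, then, for $i\ne j$,*
$$\mathrm{Cov}(X_i,X_j)\le2\sum_{l:\ i,j\in B_l}p_l.\tag{2}$$

**Proof:** Let $f,g$ be bounded and nondecreasing. Let $\mathcal F_l$ be generated by the first $l$ pairs $(K,Z)$, and put $f_l=\mathrm E(f(X)\mid\mathcal F_l)$, and likewise $g_l$. Orthogonality of martingale differences gives
$$\mathrm{Cov}(f(X),g(X))=\sum_l\mathrm E\,\mathrm{Cov}(f_l,g_l\mid\mathcal F_{l-1}).\tag{3}$$

Fix $l$ and condition on $\mathcal F_{l-1}$. With all the other variables fixed, $X$ is nondecreasing in $K_l$, and it does not depend on $Z_l$ when $K_l\neq0$. So, according as $K_l=-1,0,1$, the variable $f_l$ takes values
$$f^-\le f^0(Z_l)\le f^+,$$
with $f^\pm$ constant. Put $\Delta f=f^+-f^-$.

We claim that $\mathrm{Var}f^0(Z_l)\le\eta_l(\Delta f)^2$. This is clear if $Z_l\equiv0$. Otherwise set $K_l=0$ and average $f(X)$ over the later masks and over the later vectors supported outside $B_l$. The other later vectors are supported in $B_l$. The average is therefore a function of $\sum_{l'\ge l}Z_{l'}|_{B_l}$ with values in $[f^-,f^+]$, which proves the claim.

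Given also $Z_l$, both $f_l$ and $g_l$ are nondecreasing functions of $K_l$. Their covariance is a sum of nonnegative terms, one for each pair of values of $K_l$, and the pair $\{-1,1\}$ contributes $p_l^2\Delta f\Delta g$. Hence
$$\begin{aligned}\mathrm{Cov}(f_l,g_l\mid\mathcal F_{l-1})&\ge p_l^2\Delta f\Delta g+(1-2p_l)^2\,\mathrm{Cov}\big(f^0(Z_l),g^0(Z_l)\big)\\&\ge\big(p_l^2-(1-2p_l)^2\eta_l\big)\Delta f\Delta g\ge0.\end{aligned}$$

For (2), use (3) with $f(x)=x_i$ and $g(x)=x_j$. The $l$th term vanishes unless $B_l$ contains both sites. In that case $f_l$ and $g_l$ lie in $[0,1]$ and are conditionally constant on $\{K_l=0\}$, so their conditional variances are at most $2p_l$. ∎

Note that (1) is automatic when $p_l=1/4$.

We next define the labels. Let $M_0,\dots,M_k$ be matrices with entries in $\{-1,0,1\}$, where $M_j$ has $r_j$ rows and $N_j\ge r_j$ columns. Suppose that any $d_j$ columns of $M_j$ are linearly independent, where $1\le d_j\le r_j$.

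On the grid $[N_0]\times\dots\times[N_k]$ take independent arrays $V_0,\dots,V_k,\Xi$ as follows. On each line in direction $j$, the array $V_j$ equals $uM_j$, with $u$ uniform on $\mathbb T^{r_j}$, independently for different lines. The entries of $\Xi$ are independent centered Gaussian variables with variance $1/(2\pi^2)$, so each entry $\xi$ satisfies $\mathrm Ee^{2\pi\mathrm it\xi}=e^{-t^2}$. Put
$$\Theta=\Xi+V_0+\dots+V_k\pmod1.\tag{4}$$

Let $n_0=1$ and $n_j=N_1\cdots N_j$. Identify the points $(v_1,\dots,v_k)$ with $n_k$ consecutive sites, in lexicographic order with $v_k$ most significant. The label of such a site is $\Theta(\cdot,v_1,\dots,v_k)$. Fixing $v_{j+1},\dots,v_k$ determines an interval of $n_j$ sites, called a *block of level $j$*. Its vector $Z$ is the restriction of $V_j$ if $j\ge1$, and that of $\Xi+V_0$ if $j=0$. Blocks will always be listed in order of decreasing level.

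If $u$ is uniform on a torus, its products with linearly independent integer vectors are independent and uniform, since every nontrivial character of them has mean zero. Applied to $V_k$, this gives:

**(U)** *The labels in any $d_k$ blocks of level $k-1$ are independent and uniform on $\mathbb L$.*

**Lemma 2.2.** *Let $\lambda_j\ge1$ be the smallest squared Euclidean norm of a nonzero vector of $M_j\mathbb Z^{N_j}$, and let $\|M_j\|$ be the operator norm. For a block of level $j\ge1$,*
$$\eta\le\exp\Big(-\frac{2\lambda_j\,d_0\cdots d_{j-1}}{\|M_j\|^2}\Big).$$

**Proof:** Write $M=M_j$ and $J=[N_0]\times\dots\times[N_{j-1}]$. Regard arrays on the block as matrices with rows indexed by $J$. Then $V_j=uM$, with $u$ uniform on $\mathbb T^{J\times[r_j]}$. Given $h$ with values in $[0,1]$, we must bound the variance of $F(u)=H(uM)$, where
$$H(z)=\mathrm E\,h(z+\Xi+V_0+\dots+V_{j-1}).$$

Because of $\Xi$, the Fourier series of $H$ converges absolutely. Because of $V_0,\dots,V_{j-1}$, it contains only integer arrays $\chi$ whose lines in direction $i$ lie in $\ker M_i$, for each $i<j$. The frequencies of $F$ thus have the form $\zeta=\chi M^{\mathsf T}$. Each column of $\zeta$ is an array on $J$ satisfying the same kernel conditions.

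A nonzero array of this kind has at least $d_0\cdots d_{j-1}$ nonzero entries. Indeed, a nonzero line in the last direction has at least $d_{j-1}$ nonzero entries, and induction applies to the slice through each of them. A nonzero $\zeta$ therefore has at least $d_0\cdots d_{j-1}$ nonzero rows. Each row belongs to $M\mathbb Z^{N_j}$, so
$$|\zeta|^2\ge\lambda_j\,d_0\cdots d_{j-1}.\tag{5}$$

The matrix $I-M^{\mathsf T}M/\|M\|^2$ is positive semidefinite. Hence $\Xi$ has the law of $\Xi'M/\|M\|+\Xi''$, where $\Xi'$ and $\Xi''$ are independent Gaussian arrays and $\Xi'$ has independent entries of variance $1/(2\pi^2)$. Consequently
$$F(u)=\mathrm EF_0(u+\Xi'/\|M\|),\qquad F_0(u)=\mathrm E\,h(uM+\Xi''+V_0+\dots+V_{j-1}).$$
Thus $\widehat F(\zeta)=e^{-|\zeta|^2/\|M\|^2}\widehat F_0(\zeta)$. Since $0\le F_0\le1$, Parseval's identity and (5) give the result. ∎

Call a law on $\mathbb A^n$ *neutral* if, given the set of sites with value $0$ or $1$, the sign vectors at the other sites are independent and uniform. Independent uniform labels produce a neutral law, and products of neutral laws are neutral.

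**Lemma 2.3.** *Let $X$ be obtained from the labels (4) and from masks independent of them. Suppose that each site is unmasked with probability at least $1/3$, and that*
$$\sum_{j=0}^k\frac1{N_j}\le10^{-3},\qquad\sum_{j=0}^k\frac{r_j\log N_j}{N_j}\le10^{-4}.\tag{6}$$
*Then $\bar d(\mathcal L(X),\nu)\ge\varepsilon_0:=1/(40Q)$ for every neutral $\nu$.*

**Proof:** Let $s=N_0n_k$ be the size of the grid. Let $\mathcal W$ be the set of values of $V=V_0+\dots+V_k$ obtained when all the parameters $u$ of $V_j$ are multiples of $N_j^{-2}$, for each $j$. There are $sr_j/N_j$ such parameters, so $\log|\mathcal W|\le2\cdot10^{-4}s$. Rounding the parameters shows that $V$ is always within $\sum_jr_j/N_j^2\le10^{-3}$, in every entry, of an element of $\mathcal W$.

For $x\in\mathbb A^{n_k}$ let $y(x)$ be the array of its sign vectors, with zeros at the sites where $x_i\in\{0,1\}$. Define
$$\Phi(x)=\max_{w\in\mathcal W}\frac1s\sum_vy_v(x)\sin2\pi w_v.$$
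Under $\nu$, the usual bound for a maximum of Rademacher sums gives
$$\mathrm E_\nu\Phi\le(2\log|\mathcal W|/s)^{1/2}\le0.02.$$

On the other hand, $V(v)$ is uniform, so $\Theta(v)$ is uniform and independent of $\Xi(v)$. Therefore
$$\mathrm E\big[\mathrm{sgn}(\sin2\pi\Theta(v))\sin2\pi V(v)\big]=\mathrm E|\sin2\pi\Theta(v)|\;\mathrm E\cos2\pi\Xi(v)=\frac2{\pi e}.$$
Taking for $w$ the rounded value of $V$, we obtain
$$\mathrm E\Phi(X)\ge\frac2{3\pi e}-2\pi\cdot10^{-3}>0.07.$$
The lemma follows, since $|\Phi(x)-\Phi(x')|\le2Q\,n_k^{-1}\sum_i|x_i-x_i'|$. ∎

## 3. Failure of approximate independence

Let $L$ be a large integer. Put $\ell_0=3L$ and $\ell_j=L+j$ for $j\ge1$, and define
$$N_j=2^{\ell_j},\qquad d_j=\lfloor N_j/\ell_j^4\rfloor,\qquad r_j=\ell_jd_j.$$
Choose the columns of $M_j$ in $\{0,1\}^{r_j}$ successively, as in the Gilbert–Varshamov bound [12], so that none is a sum modulo 2 of fewer than $d_j$ earlier ones. This is possible because there are at most $N_j^{d_j-1}<2^{r_j}$ such sums. Any $d_j$ columns are then independent modulo 2, hence over $\mathbb Q$. Also $\|M_j\|^2\le r_jN_j\le N_j^2$.

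Define $p_0=1/4$ and, for $j\ge1$,
$$\gamma_j=\frac{d_0\cdots d_{j-1}}{N_j^2},\qquad p_j=e^{-\gamma_j}.$$
By Lemma 2.2, a block of level $j$ with mask parameter $p_j$ satisfies (1).

For large $L$ we have $\gamma_1\ge N_1^{1/2}$ and $\gamma_{j+1}/\gamma_j=d_j/4\ge N_{j+1}^{1/2}$, so $\gamma_j\ge n_j^{1/2}$. Moreover $r_j\log N_j/N_j\le\ell_j^{-2}$. We may therefore fix $L$ so that the two series in (6), extended to all $j\ge0$, are at most half of the stated bounds, and
$$\sum_{j\ge1}2n_jp_j\le\frac1{10}.\tag{7}$$
From now on $Q$ and $\varepsilon_0$ are absolute constants. Since $\log n_j$ has order $j^2$, while $\log N_j+\sum_{i\le j}\log\ell_i=O(j\log j)$,
$$\gamma_j=n_j^{1-o(1)},\qquad d_0\cdots d_j=n_j^{1-o(1)}.\tag{8}$$

The *standard masks* are defined by giving every interval of $\mathbb Z$ of length $n_j$, $j\ge0$, an independent mask with parameter $p_j$. Longer intervals come first, and intervals of equal length are ordered from left to right. By (7), each site is almost surely covered by finitely many nonzero masks, and is unmasked with probability at least $2/5$.

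Lemma 2.1 applies to these masks. We restrict them to a finite interval of sites, discard those of level above $j$, and let $j\to\infty$. The resulting vectors converge almost surely, and association is preserved in the limit [6].

Let $X^\circ$ be obtained from the standard masks and independent uniform labels.

**Lemma 3.1.** *The sequence $X^\circ$ is a shift-equivariant function of an i.i.d. sequence. It is strictly stationary and associated, and for every $\beta<1$,*
$$\mathrm{Cov}(X_1^\circ,X_{k+1}^\circ)\le C_\beta e^{-k^\beta}.$$

**Proof:** Attach to each $i\in\mathbb Z$ its label and the masks of the intervals starting at $i$. This gives the i.i.d. sequence. Apply Lemma 2.1, with the labels as the vectors of the singletons and all other vectors zero. It gives association and bounds the covariance by $\sum_{j:\,n_j>k}2n_je^{-\gamma_j}$. Now use (8). ∎

**Theorem 3.2.** *For every $m\ge2$ there is an associated $\mathbb A$-valued sequence $X_i$, $i\ge1$, with the following properties.*

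a) *For all $i_1,\dots,i_m$, the vectors $(X_{i_1},\dots,X_{i_m})$ and $(X^\circ_{i_1},\dots,X^\circ_{i_m})$ have the same law. In particular, $\mathrm{Cov}(X_i,X_j)\le C_\beta e^{-|i-j|^\beta}$ for every $\beta<1$, with constants independent of $m$.*

b) *For all large $n$, $\ \bar d\big(\mathcal L(X_{[n]}),\mathcal L(X^\circ_{[n]})\big)\ge\varepsilon_0/2$.*

c) *For each $m'$ and all large $n$, every $m'$-dependent law $\nu$ on $[0,1]^n$ satisfies $\bar d(\mathcal L(X_{[n]}),\nu)\ge\varepsilon_0/4$.*

**Proof:** Divide the positive integers into consecutive intervals $A_1,A_2,\dots$, with $|A_t|=n_{k(t)}$. Choose $k(t)\ge1$ with $d_{k(t)}\ge m$, and let $k(t)$ increase to infinity so slowly that $|A_t|=o(t)$. On $A_t$ use the labels (4) built from $M_0,\dots,M_{k(t)}$, independently for different $t$. Apply the standard masks.

Every block of level $j$ is one of the intervals of length $n_j$, and it satisfies (1). Give the other intervals the vector zero. Any two blocks are nested or disjoint, so Lemma 2.1, applied on $A_1\cup\dots\cup A_t$ for each $t$, shows that $X$ is associated. By (U), any $m$ labels are independent and uniform. This proves a).

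Restricting a coupling to the intervals $A_t$ shows that, for any laws on $[0,1]^n$,
$$n\,\bar d(\mu,\nu)\ge\sum_{A_t\subset[n]}|A_t|\,\bar d(\mu_{A_t},\nu_{A_t}).\tag{9}$$
These intervals cover all but $o(n)$ sites. The law of $X^\circ_{A_t}$ is neutral, so Lemma 2.3 gives b).

For c), fix $t$ and write $k=k(t)$ and $\mu=\mathcal L(X_{A_t})$. For a law $\rho$ on $[0,1]^{A_t}$, let $\pi\rho$ be the product of its marginals on the blocks of level $k-1$. By (U), $\pi\mu$ is neutral. Coupling the blocks separately gives $\bar d(\pi\mu,\pi\rho)\le\bar d(\mu,\rho)$.

If $\rho$ is $m'$-dependent, then $\rho$ and $\pi\rho$ agree after the last $m'$ sites of each block are deleted. Hence $\bar d(\rho,\pi\rho)\le m'/n_{k-1}$. By Lemma 2.3,
$$\varepsilon_0\le\bar d(\mu,\pi\mu)\le2\,\bar d(\mu,\rho)+\frac{m'}{n_{k-1}}.$$
So $\bar d(\mu,\rho)\ge\varepsilon_0/3$ for all large $t$, and (9) completes the proof. ∎

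Bounded densities, as assumed in [7], do not remove the phenomenon. Let $F$ be the common distribution function, and let $\xi_i$ be independent uniform variables, independent of $X$. The variables
$$U_i=F(X_i-)+\xi_i\big(F(X_i)-F(X_i-)\big)$$
are uniform on $[0,1]$ and associated. Since $\mathrm E(U_i\mid X_i)$ is a nondecreasing $Q$-Lipschitz function on $\mathbb A$, their covariances at distinct sites are at most $Q^2$ times those of $X$.

Moreover $X_i=F^{-1}(U_i)$, and $F^{-1}$ has $Q$ jumps. So a coupling of $U$ with any $U'$, with mean error $\delta$, gives a coupling of $X$ with $(F^{-1}(U_i'))$ with mean error at most $(2Q+1)\sqrt\delta$. After the same transformation of $X^\circ$, Theorem 3.2 thus holds for uniform variables, with other constants.

## 4. A lower bound for estimation under (P)

Theorem 3.2 shows that distributions of bounded dimension do not identify the joint law, even approximately. To exclude all estimators we add a last level whose matrix cannot be learned from the data. Its columns come from the next lemma, which uses the standard averaging over congruence lattices (see Loeliger [10]).

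**Lemma 4.1.** *For all large $r$ there is a set $S\subset\{1\}\times\{-1,1\}^{r-1}$ such that:*

a) *$|S|\ge2^{r/4}$;*

b) *the matrix $\Sigma=|S|^{-1}\sum_{z\in S}zz^{\mathsf T}$ has norm at most 2;*

c) *every nonzero integer combination of elements of $S$ has squared norm larger than $\lambda=\lfloor r/(4\log_2(2r+1))\rfloor$.*

**Proof:** Take a prime $p\in[2^{r/2},2^{r/2+1}]$ and a uniform vector $\alpha\in(\mathbb Z/p\mathbb Z)^r$. Let $\Lambda=\{z\in\mathbb Z^r:\alpha\cdot z=0\bmod p\}$ and $S=\Lambda\cap(\{1\}\times\{-1,1\}^{r-1})$.

The events $\{z\in S\}$ have probability $1/p$ and are pairwise independent. Thus $|S|$ has mean $\kappa=2^{r-1}/p\ge2^{r/2-2}$ and variance at most $\kappa$. For $i\ne j$, the sum $\sum_{z\in S}z_iz_j$ has mean zero and variance at most $\kappa$. By Chebyshev's inequality, with probability tending to one, $|S|\ge\kappa/2$ and all these sums are at most $\kappa/(2r)$ in absolute value. This gives a) and b).

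At most $(2r+1)^\lambda\le2^{r/4}$ nonzero integer vectors have squared norm at most $\lambda$. Each is nonzero modulo $p$, so it lies in $\Lambda$ with probability $1/p$. Hence c) also holds with probability tending to one. ∎

**Theorem 4.2.** *Fix any $a_0,a>0$, and let $\mathcal C_n$ consist of all laws satisfying* (A) *and* (P). *Then*
$$\limsup_{n\to\infty}R\big(n,\lfloor n^{1/25}\rfloor\big)>0.$$
*In particular, $\inf_T\sup_nR(n,T)>0$.*

**Proof:** Let $k\to\infty$ and put
$$T=\lceil n_k^{1/10}\rceil,\quad t=TN_0n_k,\quad r=16t,\quad N=r\lceil\log r\rceil^2,\quad n=Nn_k.$$
Then $r=n_k^{1.1+o(1)}$ and $n=n_k^{2.1+o(1)}$, so $T\ge n^{1/25}$ eventually.

Let $M$ have $N$ independent columns, uniform on the set $S$ of Lemma 4.1. The mean squared Frobenius norm of $MM^{\mathsf T}-N\Sigma$ is at most $Nr^2$. Two columns coincide with probability at most $N^2/|S|$. Hence, with probability at least $0.99-o(1)$, the columns are distinct and
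$$\|M\|^2\le2N+10r\sqrt N=r^{3/2+o(1)}.$$
Call such a matrix *good*.

Use the standard masks on $[n]$, preceded by one further mask on all of $[n]$ with parameter $p_*=\exp(-n^{1/5})$. Let $\mu_M$ be the law obtained from the labels (4) with matrices $M_0,\dots,M_k,M$. Let $\mu_0$ be the law obtained from independent uniform labels.

For good $M$, Lemma 4.1 and (8) give, for large $k$,
$$\frac{\lambda\,d_0\cdots d_k}{\|M\|^2}\ge n_k^{1-o(1)}r^{-1/2-o(1)}=n_k^{0.45-o(1)}\ge n^{1/5}.$$
By Lemmas 2.1 and 2.2, $\mu_M$ is associated, and so is $\mu_0$. Distinct elements of $S$ are linearly independent, so (U) shows that these laws have the same two-dimensional marginals. By (2), their covariances are at most
$$C_{1/5}e^{-|i-j|^{1/5}}+2p_*\le(C_{1/5}+2)e^{-|i-j|^{1/5}}.\tag{10}$$
Since $r\log N/N\to0$ and $p_*\to0$, Lemma 2.3 applies and gives $\bar d(\mu_M,\mu_0)\ge\varepsilon_0$.

We now show that $T$ copies cannot distinguish $\mu_0$ from a random $\mu_M$. The computation is that of the leftover hash lemma [8]. At first, do not condition $M$ to be good.

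Stack the $T$ arrays of labels into a $t\times N$ matrix. Its $j$th column is $uz_j+W_j$, where $u$ is uniform on $\mathbb T^{t\times r}$ and $z_j$ is the $j$th column of $M$. The vectors $W_j$, which collect the noise and the lower levels, are i.i.d. and independent of $(u,M)$.

For $y\in\{-1,1\}^t$, let $h_y(x)$ be the probability that $x+W_1$ has signs $y$. Given $u$, the columns of signs are independent, with common law
$$\rho_u(y)=\frac1{|S|}\sum_{z\in S}h_y(uz).$$
The vectors $uz$, $z\in S$, are uniform and pairwise independent. So $\rho_u(y)$ has mean $2^{-t}$ and variance at most $2^{-t}/|S|$. The total variation distance between the law of all the signs and the uniform law is therefore at most
$$N\,\mathrm E\sum_y|\rho_u(y)-2^{-t}|\le N\,2^{t/2}|S|^{-1/2}\le N\,2^{-3t/2}\longrightarrow0.$$

The data are functions of the signs and of independent masks. Let $\mathrm P_0$ be their law under $\mu_0$, and $\mathrm P_1$ their law under $\mu_M$, averaged over good $M$. For large $k$, these two laws are within $1/10$ in total variation.

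For an estimator $\widehat\mu$, let $A=\{\bar d(\widehat\mu,\mu_0)<\varepsilon_0/2\}$. On $A$ we have $\bar d(\widehat\mu,\mu_M)\ge\varepsilon_0/2$ for every good $M$. So the largest risk over these laws is at least
$$\frac{\varepsilon_0}2\max\{\mathrm P_0(A^c),\mathrm P_1(A)\}\ge\frac{\varepsilon_0}5.$$
Finally, multiply all coordinates by a constant $\delta=\delta(a_0,a)\in(0,1]$. By (10), the resulting laws satisfy (P) if $\delta$ is small enough, and the same argument gives $R(n,T)\ge\delta\varepsilon_0/5$. ∎

## 5. Convergence rates under (G)

In this section $X_1,\dots,X_n$ satisfy (A) and (G). The letters $C,c$ denote positive constants that depend only on $a_0,a,b$. Lipschitz constants refer to the norm $\sum_i|x_i|$.

For an integer $q\ge2$ put $Y_i=\lfloor qX_i+\xi_i\rfloor/q$, where the $\xi_i$ are independent uniform variables, independent of $X$. The $Y_i$ are associated, take at most $q+1$ values, and satisfy $|Y_i-X_i|\le1/q$. As $\mathrm E(Y_i\mid X)=X_i$, they have the same covariances as the $X_i$ at distinct sites.

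We use Newman's comparison with sums [17, 18]. If $f(Y_B)$ and $f'(Y_O)$ are 1-Lipschitz, and $S,S'$ are the sums over $B$ and $O$, then $S\pm f$ and $S'\pm f'$ are nondecreasing. Adding the resulting covariance inequalities gives $|\mathrm{Cov}(f,f')|\le\mathrm{Cov}(S,S')$.

Fix $m\ge2$. If $B$ is an interval and $O$ lies at distance greater than $g$ from it, with $g\le m$, summing (G) yields
$$|\mathrm{Cov}(f(Y_B),f'(Y_O))|\le C\,\mathrm{Lip}(f)\,\mathrm{Lip}(f')\,e^{-\tau g},\qquad\tau=\frac c{\log^b(m+2)}\le1.\tag{11}$$

**Lemma 5.1.** *Let $J$ be an interval of length at most $m$ and let $f$ be 1-Lipschitz. For all real $z$,*
$$\log\mathrm Ee^{z(f(Y_J)-\mathrm Ef(Y_J))}\le Cz^2m\log^2m.$$

**Proof:** We treat sums first, removing a gap at each scale as in Merlevède, Peligrad and Rio [15]. A bar denotes centering. Let $\psi(s)$ be the maximum of $\log\mathrm Ee^{z\bar S}$ over sums $S$ on intervals of length at most $s$. We claim that, for $s\le m$,
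$$\psi(2s)\le2\psi(s)+Cz^2s/\tau.\tag{12}$$

If $|z|s\le1$, this follows from Taylor's formula and $\mathrm{Var}S\le Cs$. Otherwise split the interval into two of length at most $s$, and delete the last $g=\lceil2|z|s/\tau\rceil$ terms of the first. This changes the exponent by at most $|z|g\le3z^2s/\tau$.

If nothing remains of the first interval, (12) follows. If something remains, (11) bounds the covariance of the two exponentials by $Cz^2e^{2|z|s-\tau g}\le Cz^2$. Both have expectation at least one, so (12) follows again. Since $\psi(1)\le z^2$, iteration proves the lemma for sums.

For general $f$, let $S$ be the sum over $J$ and $f_\pm=(S\pm f)/2$. These functions are nondecreasing, with sum $S$ and difference $f$. By convexity,
$$\mathrm Ee^{z\bar S}-\mathrm Ee^{z\bar f_\pm}\ge\mathrm{Cov}\big(ze^{z\bar f_\pm},f_\mp\big)\ge0,$$
because $x\mapsto ze^{zx}$ is nondecreasing for either sign of $z$. Apply the Cauchy–Schwarz inequality to $e^{z\bar f_+}e^{-z\bar f_-}$. ∎

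Let $D(s)$ be the largest mutual information $I(Y_J;Y_{[n]\setminus J})$ over intervals $J$ of length at most $s$. The next bound is in the spirit of the area law of Brandão and Horodecki [2].

**Lemma 5.2.** *We have*
$$D(m)\le Cm(\log q)\exp\big(-c(\log m)^{1-b}/\log q\big).$$

**Proof:** Let $B,O,g$ be as in (11), with $|B|=h\ge1$. Indicator functions are $q$-Lipschitz on the range of $Y$. So, for each value $y$ of $Y_B$,
$$\mathrm E|\mathrm P(Y_B=y\mid Y_O)-\mathrm P(Y_B=y)|\le Cq^2e^{-\tau g}.$$
There are at most $q^{2h}$ such values, and $|u\log u-v\log v|\le|u-v|^{1/2}$ on $[0,1]$. Hence $I(Y_B;Y_O)\le Cq^{3h}e^{-\tau g/2}$. This is at most $C$ when $h\le\delta g$, where $\delta=\tau/(6\log q)$.

Now let $|J|\le s\le m$, $O=[n]\setminus J$ and $g=\lceil|J|/(2+\delta)\rceil$. Write $J$ as consecutive intervals $J',B,J''$. If $2g<|J|$, take $|J'|=|J''|=g$, so that $|B|\le\delta g$. Otherwise take $B$ empty and $|J'|,|J''|\le g$. The chain rule gives
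$$I(Y_J;Y_O)=I(Y_B;Y_O)+I(Y_{J'};Y_O\mid Y_B)+I(Y_{J''};Y_O\mid Y_{B\cup J'})\le C+2D(g).$$

Thus $D(s)\le C+2D(s/(2+\delta)+1)$. Starting from $s=m$, the argument is at most 3 after $j=\lceil\log m/\log(2+\delta)\rceil$ iterations. Therefore
$$D(m)\le C2^j\log q\le Cm^{1-c\delta}\log q,$$
which is the stated bound. ∎

Divide $[n]$ into consecutive intervals $J_1,J_2,\dots$ of length $m$, the last possibly shorter. Let $\mu^{(m)}$ be the product of the marginals of $\mu$ on these intervals.

Given $T$ independent copies of $X$, form on each $J_l$ the histogram with cubic cells of side $1/m$. Let $\widehat\mu_{m,T}$ be the product of these histograms.

**Theorem 5.3.** *Suppose that $\mu$ satisfies* (A) *and* (G). *The following bounds hold uniformly in $n$, with $\omega(m)=C\exp\big(-c(\log m)^{(1-b)/2}\big)$.*

a) *$\bar d(\mu,\mu^{(m)})\le\omega(m)$.*

b) *If $\nu$ also satisfies* (A) *and* (G), *and has the same $m$-dimensional distributions as $\mu$, then $\bar d(\mu,\nu)\le2\omega(m)$.*

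c) *If $T\ge3$ and $m=\max\{2,\lfloor\sqrt{\log T}\rfloor\}$, then*
$$\mathrm E\,\bar d(\widehat\mu_{m,T},\mu)\le C\exp\big(-c(\log\log T)^{(1-b)/2}\big).$$

**Proof:** We use the following theorem of Bobkov and Götze [1]. If $\log\mathrm E_\rho e^{z(f-\mathrm E_\rho f)}\le Kz^2$ for all $z$ and all 1-Lipschitz $f$, then every law $\rho'$ can be coupled with $\rho$ at mean distance at most $2\sqrt{K\,\mathrm{KL}(\rho'\|\rho)}$.

Following Marton [14], construct $Y$ and $Y^*$ one interval at a time. On $J_l$, couple optimally the conditional law of $Y_{J_l}$, given the preceding coordinates of $Y$, with its unconditional law. Then $Y^*$ has independent blocks with the same marginals as $Y$. By Lemma 5.1 and Jensen's inequality, the mean cost on each interval is at most $C(mD(m))^{1/2}\log m$.

We may suppose $n>m$, so there are at most $2n/m$ intervals. Lemma 5.2 gives
$$\bar d(\mu,\mu^{(m)})\le\frac2q+C(\log m)(\log q)^{1/2}\exp\big(-c(\log m)^{1-b}/\log q\big).$$
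The choice $q=\lceil\exp((\log m)^{(1-b)/2})\rceil$ proves a). Part b) follows because $\mu^{(m)}=\nu^{(m)}$.

Each histogram has at most $m^m$ cells. Its vector of frequencies therefore has mean total variation error at most $(m^m/T)^{1/2}$. Coupling the cells on each interval gives
$$\mathrm E\,\bar d(\widehat\mu_{m,T},\mu)\le\omega(m)+\frac1m+\Big(\frac{m^m}T\Big)^{1/2}.$$
Since $m^m=T^{o(1)}$, this proves c). ∎

For a finite-valued strictly stationary sequence, part a) is the property of almost block independence. By Shields [20], such a sequence is a shift-equivariant function of an i.i.d. sequence. We do not know whether this conclusion holds for every strictly stationary associated sequence satisfying (P) with $a>1$. Theorem 3.2 shows that approximation by independent blocks cannot be deduced there from stationarity of any finite order.
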